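# The Complexity of Mining the Optimal Relaxation of a Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** To recover the itemsets that satisfy a constraint, with their frequencies, from a collection of closed itemsets, one uses their closures. These closures may violate the constraint. Jeudy and Rioult called a constraint that selects exactly them an *optimal relaxation*. We ask whether they can be listed in time polynomial in their number and in the size of the input.

We answer for every finite Boolean constraint language with constants. Dual Horn and affine languages admit output-polynomial algorithms. For all other Horn or bijunctive languages, the $N$ closures can be listed in time $s^{O(\log N)}$, where $s$ is the input size, and the order of the exponent is optimal under the Exponential Time Hypothesis. The remaining languages are NP-hard. We also classify the problem in the presence of a frequency threshold, and we treat non-monotonic SUM constraints.

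## 1 Introduction

Closed itemsets summarize a database by keeping one pattern for each support set. When there are many attributes and few objects, as in gene expression data, this summary is far smaller than the collection of all itemsets, and it can be mined in the transposed database. User constraints interfere with it, because the closure of an admissible itemset need not be admissible.

Jeudy and Rioult [9] therefore proposed to *relax* the constraint, so that it accepts the closure of every admissible itemset. The relaxation is optimal if it accepts no other closed itemset. They gave optimal relaxations for monotonic constraints, frequency constraints and their disjunctions. For conjunctions they obtained relaxations that may accept superfluous closed itemsets, and for non-monotonic SUM constraints only the trivial one.

Later works consider neighboring problems. Bonchi and Lucchese [4] keep the maximal admissible itemsets for each support set, and Bessiere et al. [3] prove that recognizing these is coNP-complete for general constraints. Creignou and Hébrard [6] determine the Boolean languages for which *all* admissible itemsets can be listed with polynomial delay. Closest to our problem are the *signatures* of a CNF formula, i.e., the sets of clauses satisfied by its assignments. Bérczi et al. [2] list them in incremental polynomial time when clauses have bounded length. Kaski, Koivisto and Nederlof [10] decide satisfiability in time quadratic in their number, up to a polynomial factor. Signatures correspond to one particular constraint: choose exactly one attribute from each of several disjoint pairs.

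To our knowledge, the cost of mining an optimal relaxation has not been studied as a function of the constraint. We consider three questions:

1. For which constraints can the required closed itemsets, and only these, be listed in output-polynomial time?
2. When they cannot, how much more time is needed?
3. What changes with frequency and aggregate constraints?

The answers show that the summary can be harder to list than the collection it summarizes. For exclusions of the form "not both $a$ and $b$", all admissible itemsets can be listed with polynomial delay. Their closures require quasi-polynomial time, assuming the Exponential Time Hypothesis. Our main technical results, Lemmas 1 and 2, show that quasi-polynomial time suffices for every Horn or 2-CNF constraint.

Section 2 fixes the notation. Sections 3 and 4 give the output-polynomial and quasi-polynomial algorithms. Section 5 proves the matching lower bounds and states the classification, and Sec. 6 concludes.

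## 2 Definitions

A **database** is a relation between a set $\mathcal A$ of $n$ attributes and a set $\mathcal O=\{o_1,\dots,o_m\}$ of objects. An **itemset** is a subset of $\mathcal A$. Logarithms are in base 2.

*Table 1. A small database. Sets are written as strings.*

| object | attributes |
|---|---|
| $o_1$ | $a_1a_2a_3$ |
| $o_2$ | $a_1a_2a_4$ |
| $o_3$ | $a_3a_4$ |

### 2.1 Galois Connection and Relaxation

The **support** $g(A)$ of an itemset $A$ is the set of objects that have all the attributes of $A$. Its size is the **frequency** $\mathcal F(A)$. Dually, $f(O)$ is the set of attributes common to the objects of $O$. Both maps are decreasing, and
$$O\subseteq g(A)\iff A\subseteq f(O).\tag{1}$$
The **closure** of $A$ is $\mathrm{cl}(A)=f(g(A))$.

A **model** of a constraint $\mathcal C$ is an itemset that satisfies it. The **optimal relaxation** $\mathcal C^*$ accepts a closed itemset if it is the closure of a model. Its transposed constraint $O\mapsto\mathcal C^*(f(O))$ accepts exactly the following closed object sets:
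$$\mathcal S=\{g(A)\mid A\text{ is a model of }\mathcal C\}.$$
The **relaxed mining problem** is to list $\mathcal S$, given the database and $\mathcal C$. The required closed itemsets and their frequencies are then the pairs $(f(O),|O|)$ for $O\in\mathcal S$.

**Example 1.** In Tab. 1, let $\mathcal C(A)=(|A|=2)$. The six models give $\mathcal S=\{o_1o_2,\,o_1,\,o_2,\,o_3\}$. The closures are $a_1a_2$, $a_1a_2a_3$, $a_1a_2a_4$ and $a_3a_4$. Two of them violate $\mathcal C$.

We write $s$ for the input size and $N=|\mathcal S|$. In time bounds, $N$ is read as at least 2. An algorithm is **output-polynomial** if it runs in time $(s+N)^{O(1)}$. It has **polynomial delay** if it always produces a new output, or stops, within time $s^{O(1)}$. We call a mining problem **NP-hard** if it is NP-hard to decide whether its output is nonempty.

### 2.2 Constraints

A **language** $\Gamma$ is a finite set of Boolean relations that includes the constants $\{0\}$ and $\{1\}$. A **$\Gamma$-constraint** is a conjunction of relations of $\Gamma$ applied to attributes, with repetitions allowed. An attribute is true in $A$ if it belongs to $A$. The constants provide the usual subset and superset constraints.

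A language is **Horn**, **dual Horn**, **bijunctive** or **affine** if each of its relations is a conjunction of, respectively, clauses with at most one positive literal, clauses with at most one negative literal, clauses with at most two literals, or linear equations modulo 2.

**Property 1** ([13], see also [7]). *These four classes are characterized by closure of the relations under the coordinatewise operations $x\wedge y$, $x\vee y$, $\mathrm{majority}(x,y,z)$ and $x\oplus y\oplus z$, respectively. If $\Gamma$ is in one of them, a model of a $\Gamma$-constraint can be found, or shown not to exist, in polynomial time. Otherwise, deciding whether a model exists is NP-complete.*

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$. By the sparsification lemma [8] and the textbook reductions, it excludes time $2^{o(v)}$ for 3-coloring graphs with $v$ vertices, and for Subset Sum with $v$ positive integers of $O(v)$ bits.

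## 3 Mining in Output-Polynomial Time

The two algorithms of this section adapt known techniques.

### 3.1 Constraints Closed under Union

Suppose that the union of two models is a model. If an itemset $J$ contains a model, it contains a largest one, denoted $U(J)$. For a dual Horn constraint, unit propagation computes $U(J)$ or shows that it does not exist.

**Proposition 1.** *If the models are closed under union and $U$ is computable in polynomial time, then $\mathcal C^*$ can be tested in polynomial time and $\mathcal S$ can be listed with polynomial delay.*

*Proof.* If $X=\mathrm{cl}(A)$ for a model $A$, then $A\subseteq U(X)\subseteq X$. Hence a closed $X$ satisfies $\mathcal C^*$ if and only if $U(X)$ exists and has closure $X$.

By (1), the smallest member of $\mathcal S$ containing $O$ is $g(U(f(O)))$, if there is any. We can thus decide whether a member of $\mathcal S$ contains one given object set and avoids another. Branch on $o_1,\dots,o_m$ in turn and enter only the branches that pass this test (flashlight search, see [11]). Every leaf is an output, and the depth is $m$. ∎

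### 3.2 Constraints whose Models Can Be Counted

We now introduce the objects one at a time. Keeping the set of models fixed, let
$$\mathcal S_j=\{O\cap\{o_1,\dots,o_j\}\mid O\in\mathcal S\},\qquad \mathcal K_j=\mathcal S_{j-1}\cup\{O\cup\{o_j\}\mid O\in\mathcal S_{j-1}\}.$$
Thus $\mathcal S_j$ is the family of supports of the models in the database restricted to the first $j$ objects. If a model exists, then $\mathcal S_0=\{\emptyset\}$. Moreover,
$$\mathcal S_m=\mathcal S,\qquad \mathcal S_j\subseteq\mathcal K_j,\qquad |\mathcal K_j|\le 2N.\tag{2}$$
It suffices to extract $\mathcal S_j$ from the candidates $\mathcal K_j$. The next proposition does so by sparse Möbius inversion, as in [10, 14].

**Proposition 2.** *Suppose that the number $T(J)$ of models contained in any given $J$ can be computed in polynomial time. Then $\mathcal S$ can be listed in time $N^2s^{O(1)}$. This applies to affine constraints.*

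*Proof.* Stop if $T(\mathcal A)=0$. Let $c_j(O)$ count the models $A$ with $g(A)\cap\{o_1,\dots,o_j\}=O$. By (1) and (2), every $O\in\mathcal K_j$ satisfies
$$T(f(O))=\sum_{O'\in\mathcal K_j,\ O'\supseteq O}c_j(O').$$
Solve this triangular system by decreasing $|O|$, and keep the sets with $c_j(O)>0$. They form $\mathcal S_j$. Each step uses at most $2N$ values of $T$ and $O(N^2)$ operations on sets and on integers bounded by $2^n$. For an affine constraint, Gaussian elimination computes $T$. ∎

**Example 2.** In Ex. 1, $T(J)=\binom{|J|}{2}$. At the last step the counts of $o_1o_2,o_1,o_2,o_3$ are $1,2,2,1$. The count of $\emptyset$ is $6-1-2-2-1=0$, so this closed object set is discarded.

## 4 Mining in Quasi-Polynomial Time

Horn and bijunctive constraints need not have largest models, and counting their models is #P-hard. Their satisfiability is easy, but this alone does not give an efficient algorithm.

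**Example 3.** Take a CNF formula with $m$ nonempty clauses. Create an attribute $(i,\ell)$ for each literal $\ell$ of clause $i$, and let $o_i$ lack exactly the attributes of clause $i$. A model has at most one attribute per clause. It either omits exactly one clause, or omits none and contains no opposite literals.

It is easy to decide whether a model lies between given itemsets $I\subseteq J$. If $I$ meets every clause, it is the only candidate. Otherwise it suffices to look for a model that omits one clause. Yet $N\le m+1$, and $\emptyset\in\mathcal S$ if and only if the formula is satisfiable.

We will show that for Horn and bijunctive constraints, every support can be reached by guessing only $\log N$ attributes.

### 4.1 Constraints Closed under Intersection

Suppose that the intersection of two models is a model. If $B$ is contained in a model, it is contained in a smallest one, denoted $H(B)$. For a Horn constraint, unit propagation computes $H(B)$ or shows that it does not exist. Let
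$$\mathcal G_t=\{g(H(B))\mid |B|\le t\text{ and }H(B)\text{ exists}\}\subseteq\mathcal S.$$

For an anti-monotonic constraint we have $H(B)=B$, and the next lemma reduces to the classical fact that the subsets of a free set [5] have distinct supports. In general that argument fails, since $g(H(B\cup B'))$ can be smaller than $g(H(B))\cap g(H(B'))$. We split on a well-chosen object instead.

**Lemma 1.** *Let $t\ge1$. If $\mathcal G_{t-1}\ne\mathcal S$, then $|\mathcal G_t|\ge2^t$.*

*Proof.* Consider a model $A$, an itemset $L\subseteq A$, and an object set $Y$ disjoint from $g(A)$. Define
$$d(L,A,Y)=\min\{|B| : B\subseteq A,\ g(H(L\cup B))\cap Y=\emptyset\}.$$
The minimum exists, since $B=A$ qualifies. We prove the following by induction on $t\ge0$.

*Claim. If $d(L,A,Y)\ge t$, then $g(H(L\cup B))$ takes at least $2^t$ values as $B$ ranges over the subsets of $A$ of size at most $t$.*

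The case $t=0$ is clear. Let $t\ge1$, and replace $Y$ by a minimal subset that still satisfies $d(L,A,Y)\ge t$. This subset is nonempty. Choose $o\in Y$. As $o\notin g(A)$, the object $o$ lacks some attribute $a\in A$.

By minimality of $Y$, there is $B_0\subseteq A$ with $|B_0|\le t-1$ such that the support of $A_0=H(L\cup B_0)$ avoids $Y\setminus\{o\}$. This support cannot avoid $Y$, so $o\in g(A_0)$. Note that $L\subseteq A_0\subseteq A$. We have
$$d(L,A_0,Y\setminus\{o\})\ge t-1\quad\text{and}\quad d(L\cup\{a\},A,Y)\ge t-1,$$
because adding $a$ to a set $B$ that qualifies for either triple gives a set that qualifies for $(L,A,Y)$.

Apply the induction hypothesis to both triples. The first gives $2^{t-1}$ supports of models contained in $A_0$, and all of them contain $o$. The second gives $2^{t-1}$ supports of models containing $a$, and none of them contains $o$. Each has the form $g(H(L\cup B))$ with $B\subseteq A$ and $|B|\le t$. The claim follows.

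Now let $A$ be a model with $g(A)\notin\mathcal G_{t-1}$, and put $Y=\mathcal O\setminus g(A)$. For $B\subseteq A$ we have $g(H(B))\supseteq g(A)$, so $g(H(B))$ avoids $Y$ only if it equals $g(A)$. Hence $d(\emptyset,A,Y)\ge t$, and the claim gives $|\mathcal G_t|\ge2^t$. ∎

**Proposition 3.** *If the models are closed under intersection and $H$ is computable in polynomial time, then $\mathcal S$ can be listed in time $(n+1)^{\log N}s^{O(1)}$.*

*Proof.* Compute $\mathcal G_1,\mathcal G_2,\dots$ by trying all sets $B$, and stop at the first $t$ with $|\mathcal G_t|<2^t$. By Lemma 1, $\mathcal G_{t-1}=\mathcal S$. Since $|\mathcal G_t|\le N$ for every $t$, we stop with $t\le1+\log N$. There are at most $(n+1)^t$ itemsets of size at most $t$. ∎

### 4.2 Bijunctive Constraints

Let $\mathcal C$ be a satisfiable 2-CNF, and fix a model $R$. We describe itemsets by their symmetric difference with $R$, and call $X$ a **move** if $X\triangle R$ is a model.

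The moves are the solutions of the 2-CNF obtained by negating the variables of $R$. Since $\emptyset$ is a move, each clause of this formula is either purely negative or an implication $a\to b$. View the implications as arcs, and let $\langle B\rangle$ be the set of attributes reachable from $B$, including $B$. A subset of a move is a move if and only if no arc leaves it.

For an object set $O$, put
$$P(O)=R\setminus f(O),\qquad Z(O)=\mathcal A\setminus(R\cup f(O)).$$
By (1), $O\subseteq g(X\triangle R)$ holds exactly when $X$ and $R$ agree outside $f(O)$. That is,
$$O\subseteq g(X\triangle R)\iff P(O)\subseteq X\text{ and }Z(O)\cap X=\emptyset.\tag{3}$$

The moves are closed under intersection. However, the support is not a decreasing function of the move, and the analogue of Lemma 1 is false.

**Example 4.** Let the models contain exactly one of $x_i,\bar x_i$ for each $i\le m$, and take $R=\bar x_1\cdots\bar x_m$. Let $o_i$ lack exactly $\bar x_1,\dots,\bar x_{i-1},x_i$. The support of a model is $\{o_i\}$, where $i$ is the first index at which it contains $\bar x_i$. The exception is $x_1\cdots x_m$, whose support is empty. So $N=m+1$, but the move $\langle B\rangle$ reaches the empty support only if $|B|\ge m$.

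In this example, $P(\{o_m\})$ supplies all but one of the required attributes. The next lemma shows that some support always supplies all but $\log N$ of them. Its proof counts monomials, in the spirit of the rank concentration arguments used in polynomial identity testing [1].

**Lemma 2.** *For every $O\in\mathcal S$ there are $O'\in\mathcal S$ and an itemset $B$ with $|B|\le\log N$ such that $X=\langle P(O')\cup B\rangle$ is a move and $g(X\triangle R)=O$.*

*Proof.* We write $[\cdot]$ for the indicator of a condition. For every model $A$ and every $O_1\in\mathcal S$,
$$[O_1\subseteq g(A)]=\sum_{O_2\in\mathcal S,\ O_2\supseteq O_1}[g(A)=O_2].$$
This system is triangular with unit diagonal. Hence there are integers $\mu(O')$ such that, for every model $A$,
$$[g(A)=O]=\sum_{O'\in\mathcal S}\mu(O')\,[O'\subseteq g(A)].\tag{4}$$

Let $X$ be an inclusion-minimal move with $g(X\triangle R)=O$. In the graph induced on $X$, let $D_1,\dots,D_t$ be the strongly connected components that no arc enters. Every attribute of $X$ is reachable from one of them. For $y\in\{0,1\}^t$, put
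$$X_y=X\setminus\bigcup_{i:\,y_i=1}D_i.$$
No arc leaves $X_y$, so it is a move. We evaluate (4) at $A=X_y\triangle R$, as a function of $y$.

By minimality of $X$, the left side is $\prod_{i=1}^t(1-y_i)$, which has $2^t$ monomials.

On the right side, call $O'$ *active* if its indicator equals 1 for some $y$. For an active $O'$, (3) shows that $P(O')\subseteq X$, that $Z(O')\cap X\subseteq\bigcup_iD_i$, and that no $D_i$ meets both $P(O')$ and $Z(O')$. By (3) again, its indicator is
$$\prod_{i:\,D_i\cap P(O')\neq\emptyset}(1-y_i)\prod_{i:\,D_i\cap Z(O')\neq\emptyset}y_i.$$
This polynomial is multilinear. It has $2^{p(O')}$ monomials, where $p(O')$ is the number of components $D_i$ that meet $P(O')$.

Multilinear polynomials that agree on $\{0,1\}^t$ are equal. Therefore
$$2^t\le\sum_{O'\text{ active}}2^{p(O')},$$
and some active $O'$ has $p(O')\ge t-\log N$. Let $B$ contain one attribute from each $D_i$ that misses $P(O')$. Then $|B|\le\log N$. The set $P(O')\cup B$ lies in $X$ and meets every $D_i$, so $\langle P(O')\cup B\rangle=X$. ∎

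The lemma describes one unknown support in terms of another. The candidates of Sec. 3.2 remove this circularity.

**Proposition 4.** *For a 2-CNF constraint, $\mathcal S$ can be listed in time $N(n+1)^{\log N}s^{O(1)}$.*

*Proof.* Find a model $R$, or stop if there is none. Set $\mathcal S_0=\{\emptyset\}$. For $j=1,\dots,m$:

1. Build $\mathcal K_j$ from $\mathcal S_{j-1}$.
2. For every $O'\in\mathcal K_j$ and every $B$ with $|B|\le\log|\mathcal K_j|$, compute $A=\langle P(O')\cup B\rangle\triangle R$.
3. Whenever $A$ is a model, record $g(A)\cap\{o_1,\dots,o_j\}$.

Every recorded set belongs to $\mathcal S_j$. For the converse, apply Lemma 2 to the database restricted to the first $j$ objects. This restriction does not change $P(O')$ for $O'\subseteq\{o_1,\dots,o_j\}$. Since $\mathcal S_j\subseteq\mathcal K_j$, the pair $(O',B)$ given by the lemma is tried. So the recorded sets are exactly $\mathcal S_j$. By (2), each value of $j$ requires at most $2N(n+1)^{1+\log N}$ pairs. ∎

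The proposition has a consequence outside pattern mining.

**Corollary 1.** *Let $\varphi$ be a 2-CNF and $\psi$ any CNF. The $N$ signatures that $\psi$ takes on the solutions of $\varphi$ can be listed in time $s^{O(\log N)}$. In particular, if every two clauses of $\psi$ contain opposite literals, the satisfiability of $\varphi\wedge\psi$ can be decided in time $s^{O(\log s)}$.*

*Proof.* Take the literals as attributes. Require exactly one literal of each variable, and impose $\varphi$. For each clause of $\psi$, create an object that lacks exactly its literals. The support of an assignment is then the set of clauses it falsifies. In the special case this set has at most one element, so $N\le m+1$. ∎

## 5 Classification of Constraints

### 5.1 Syntactical Constraints

We say that $\Gamma$ **expresses** a relation if it is a projection of the set of models of a $\Gamma$-constraint. Expressed relations inherit the closure properties of Property 1. They can be used freely in reductions: we give the auxiliary attributes to every object, so that they affect no support.

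The following lemma is a standard gadget argument (cf. [7]).

**Lemma 3.**

1. *If $\Gamma$ is not dual Horn, it expresses $\neg(x\wedge y)$ or $x\ne y$.*
2. *If $\Gamma$ is not Horn, it expresses $x\vee y$ or $x\ne y$.*
3. *If $\Gamma$ is Horn or bijunctive, and is neither dual Horn nor affine, it expresses $\neg(x\wedge y)$.*

*Proof.* For 1, take a relation containing $u$ and $v$ but not $u\vee v$. Substitute $0,x,y,1$ at the positions where $u_iv_i$ is $00,10,01,11$, respectively. The resulting relation contains $10$ and $01$, but not $11$. Item 2 is dual.

For 3, we may assume by item 1 that $\Gamma$ expresses $x\ne y$. Then $\Gamma$ is not Horn, so it is bijunctive, and we can negate variables. Take a relation containing $u,v,w$ but not $u\oplus v\oplus w$. After negating some positions, we may assume that $u$ is zero. Substitute $0,x,y,z$ where $v_iw_i$ is $00,10,01,11$, respectively.

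The resulting relation $Q(x,y,z)$ contains $000$, $101$ and $011$, but not $110$. Since $110$ is the majority of $111$, $100$ and $010$, one of these three is also missing from $Q$. Accordingly, the projection of $Q$ on $(x,y)$, $(x,z)$ or $(y,z)$ is $\neg(x\wedge y)$, $\neg(x\wedge\neg z)$ or $\neg(y\wedge\neg z)$. Negating $z$ if necessary finishes the proof. ∎

We can now answer questions 1 and 2. The lower bound uses the usual division of an instance into blocks of square-root size (cf. [12]).

**Theorem 1.** *Let $\Gamma$ be a language, and consider relaxed mining for $\Gamma$-constraints.*

1. *If $\Gamma$ is dual Horn or affine, the problem is output-polynomial.*
2. *Otherwise, if $\Gamma$ is Horn or bijunctive, it can be solved in time $s^{O(\log N)}$. Under ETH it cannot be solved in time $(s+N)^{o(\log(s+N))}$.*
3. *Otherwise, it is NP-hard.*

*Proof.* The algorithms are those of Props. 1–4. Item 3 follows from Property 1, since $\mathcal S$ is nonempty exactly when a model exists.

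In case 2, Lemma 3 allows us to forbid pairs of attributes. Given a graph with $v$ vertices, put $k=\lceil\sqrt v\rceil$ and divide the vertices into $k$ blocks of size at most $k$. Create an attribute for each proper 3-coloring of each block. Forbid two attributes of different blocks if they give the same color to adjacent vertices. For each block $i$, create an object $o_i$ that lacks exactly the attributes of this block.

A model has empty support if and only if it contains an attribute of every block. Such a model exists if and only if the graph is 3-colorable. Here $s=2^{O(k)}$ and $N\le2^k$. The excluded running time would thus decide 3-colorability in time $2^{o(k^2)}=2^{o(v)}$. ∎

### 5.2 Frequency Constraints

We next add a frequency threshold $\gamma$, given in the input. We also determine when $\mathcal C^*$ can be evaluated on a single closed itemset, as a closed pattern miner would have to do.

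*Table 2. Complexity for $\Gamma$-constraints $\mathcal C$. The last three columns concern relaxed mining. "Delay" means polynomial delay, and "quasi" means both bounds of Th. 1(2).*

| $\Gamma$ | testing $\mathcal C^*$ | $\mathcal C$ | $\mathcal C\wedge(\mathcal F\ge\gamma)$ | $\mathcal C\wedge(\mathcal F\le\gamma)$ |
|---|---|---|---|---|
| Horn and dual Horn | P | delay | delay | delay |
| dual Horn, not Horn | P | delay | NP-hard | delay |
| Horn, not dual Horn | NP-complete | quasi | quasi | NP-hard |
| affine, none of the above | NP-complete | output-polynomial | NP-hard | NP-hard |
| bijunctive, none of the above | NP-complete | quasi | NP-hard | NP-hard |
| any other | NP-complete | NP-hard | NP-hard | NP-hard |

**Theorem 2.** *The complexities are as given in Tab. 2.*

*Proof.* A Horn and affine language is dual Horn, because $x\vee y=x\oplus y\oplus(x\wedge y)$. The column for $\mathcal C$ therefore follows from Th. 1 and Prop. 1.

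*Testing and maximum frequency.* If $\Gamma$ is dual Horn, Prop. 1 applies to $\mathcal C$. It also applies to $\mathcal C\wedge(\mathcal F\le\gamma)$. Indeed, the models are still closed under union, and the largest one in $J$ is $U(J)$ if $\mathcal F(U(J))\le\gamma$, and does not exist otherwise.

If $\Gamma$ is not dual Horn, take a CNF formula with nonempty clauses. Use its literals as attributes, and link opposite literals by the relation of Lemma 3(1). For each clause, create an object that lacks exactly its literals. The formula is satisfiable if and only if some model has frequency 0. Since $g(\mathcal A)=\emptyset$, this is also equivalent to $\mathcal C^*(\mathcal A)$. Both problems are thus NP-hard. Testing is in NP, with a model as certificate.

*Minimum frequency.* If $\Gamma$ is Horn, the frequent models are closed under intersection. The smallest one containing $B$ is $H(B)$ if this itemset is frequent, and does not exist otherwise. So Prop. 3 applies. The lower bound in the third row is the case $\gamma=0$.

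If $\Gamma$ is also dual Horn, the models are the unions of $H(\emptyset)$ with sets of the form $H(\{a\})$. Hence $\mathcal S$ consists of the sets reachable from $g(H(\emptyset))$ by steps $O\mapsto O\cap g(H(\{a\}))$. A path to a set of size at least $\gamma$ passes only through such sets. Run a breadth-first search restricted to them, and output each set when it leaves the queue. The delay is polynomial.

If $\Gamma$ is not Horn, we reduce from Max-Cut. For each vertex $u$, create attributes $x_u,\bar x_u$ linked by the relation of Lemma 3(2). For each edge $uv$, create one object lacking exactly $x_u,\bar x_v$ and one lacking exactly $\bar x_u,x_v$. Choosing one attribute per vertex gives a model whose frequency is the size of the corresponding cut. Every model contains such a choice, and further attributes cannot raise the frequency. So a frequent model exists if and only if some cut has at least $\gamma$ edges. ∎

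### 5.3 Aggregate Constraints

We finish with the constraints for which [9] found only the trivial relaxation. Each aggregate may use its own integer values on the attributes, and $\theta\in\{<,\le,>,\ge\}$.

**Proposition 5.**

1. *Fix $q$. Relaxed mining is output-polynomial for Boolean combinations of $q$ constraints of the forms $A\subseteq E$, $E\subseteq A$ and $\mathrm{agg}(A)\,\theta\,\alpha$, where $\mathrm{agg}$ is SUM, AVG, MIN or MAX and the values are written in unary.*
2. *It is output-polynomial for one constraint $\mathrm{SUM}(A)\,\theta\,\alpha$ with values of any sign, written in binary.*
3. *For the conjunction of two constraints $\mathrm{SUM}(A)\le\alpha$ with nonnegative values written in binary, both bounds of Th. 1(2) hold.*

*Proof.* 1. Each elementary constraint is determined by $|A|$ and one integer sum over $A$ of polynomial range. This sum is $|A\setminus E|$, $|A\cap E|$, the sum of the values, or the number of values on one side of $\alpha$. Dynamic programming counts the subsets of $J$ for each vector of these $q+1$ quantities. So Prop. 2 applies.

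2\. Changing signs if necessary, assume that $\theta$ is $<$ or $\le$. Let $\mathcal A^-$ be the set of attributes of negative value. The models contained in $\mathcal A^-$ are closed under union, and $U(J)=J\cap\mathcal A^-$ whenever $U(J)$ exists. Proposition 1 lists their supports. For each such support $O$, the least sum is attained by $f(O)\cap\mathcal A^-$.

Now admit the other attributes one at a time. Maintain a table that gives, for each support of a model on the admitted attributes, the least sum of such a model. A model containing the new attribute $a$ remains a model without it, since its value $w_a$ is nonnegative. It therefore suffices to derive from each old entry $(O,w)$ the entry $(O\cap g(\{a\}),w+w_a)$, provided it meets the bound, and to keep the least sum for each support. The table never has more than $N$ entries.

3\. The constraint is anti-monotonic, so Prop. 3 gives the upper bound. For the lower bound, take a Subset Sum instance with $v$ positive integers, total $W$ and target $\tau\le W$. Divide the integers into $k=\lceil\sqrt v\rceil$ blocks of size at most $k$. For each subset of a block, with sum $\sigma$, create an attribute with first value $\sigma$ and second value $W-\sigma$. Use the bounds $\tau$ and $kW-\tau$, and the $k$ objects from the proof of Th. 1.

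A model $A$ with empty support has an attribute in every block. Adding the two inequalities gives $|A|\,W\le kW$. So $A$ has exactly one attribute per block, both inequalities are equalities, and $A$ describes a subset of sum $\tau$. Conversely, such a subset gives a model with empty support. Since $s+N=2^{O(k)}$, we conclude as in Th. 1. ∎

## 6 Conclusion

We determined the complexity of mining the optimal relaxation for every finite Boolean language with constants, alone or with a minimum or maximum frequency. Unless P = NP, the optimal relaxation can be evaluated in polynomial time only for dual Horn languages. Without a frequency threshold, it can nevertheless be mined in time $s^{O(\log N)}$ for all four of Schaefer's tractable classes. Under ETH, it can be mined in output-polynomial time exactly for the dual Horn and affine languages.

The difficulty with conjunctions met in [9] is also inherent under ETH. One budget constraint can be mined in output-polynomial time, while two budgets with binary values cannot. We leave open whether the affine case admits polynomial delay.

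## References

1. M. Agrawal, C. Saha, and N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. In *Proc. STOC*, 2013.
2. K. Bérczi, E. Boros, O. Čepek, K. Elbassioni, P. Kučera, and K. Makino. Generating clause sequences of a CNF formula. *Theoretical Computer Science*, 856, 2021. arXiv:2002.06727.
3. C. Bessiere, M.-B. Belaid, and N. Lazaar. Computational complexity of three central problems in itemset mining. arXiv:2012.02619, 2020.
4. F. Bonchi and C. Lucchese. On closed constrained frequent pattern mining. In *Proc. ICDM*, pages 35–42, 2004.
5. J.-F. Boulicaut, A. Bykowski, and C. Rigotti. Free-sets: a condensed representation of Boolean data for the approximation of frequency queries. *Data Mining and Knowledge Discovery*, 7(1), 2003.
6. N. Creignou and J.-J. Hébrard. On generating all solutions of generalized satisfiability problems. *Informatique Théorique et Applications*, 31(6):499–511, 1997.
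7. N. Creignou, S. Khanna, and M. Sudan. *Complexity Classifications of Boolean Constraint Satisfaction Problems*. SIAM, 2001.
8. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.
9. B. Jeudy and F. Rioult. Database transposition for constrained (closed) pattern mining. arXiv:0902.1259, 2009.
10. P. Kaski, M. Koivisto, and J. Nederlof. Homomorphic hashing for sparse coefficient extraction. In *Proc. IPEC*, 2012.
11. A. Mary and Y. Strozecki. Efficient enumeration of solutions produced by closure operations. *Discrete Mathematics and Theoretical Computer Science*, 21(3), 2019.
12. N. Megiddo and U. Vishkin. On finding a minimum dominating set in a tournament. *Theoretical Computer Science*, 61, 1988.
13. T. J. Schaefer. The complexity of satisfiability problems. In *Proc. STOC*, pages 216–226, 1978.
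14. C. Wendler, A. Amrollahi, B. Seifert, A. Krause, and M. Püschel. Learning set functions that are sparse in non-orthogonal Fourier bases. In *Proc. AAAI*, 2021. arXiv:2010.00439.
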